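\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,array,tabularx,enumitem}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}
\setlist{itemsep=2pt,topsep=4pt}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\LGLB}{LGLB}
\DeclareMathOperator{\nxt}{next}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\Epoch}{\mathsf{Epoch}}
\newcommand{\sefl}{s^{\mathrm{EFL}}}
\newcommand{\that}{\widehat t}

\title{\textbf{A Short Proof of EFL with Approximate APS and MXS\\
in Polynomial Time for Additive Valuations}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the allocation of indivisible goods to $n$ agents with nonnegative
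rational additive valuations. Akrami, Ashuri, and Mehlhorn recently showed how to
compute a complete allocation that is envy-free up to one less-preferred good
(EFL) and gives each agent a $\frac{2n}{3n-1}$ fraction of her AnyPrice share
(APS) and a $1-\varepsilon$ fraction of her minimum EFX share (MXS), in time
polynomial in the input length and $1/\varepsilon$. We give a short,
self-contained proof of their theorem.

First, we define the APS threshold by a closed formula, and justify it with one
explicit price vector and one count. No minimax theorem, fractional covering
argument, or threshold search is needed.

Second, we allocate goods by a lone-divider process in which each agent has a
single demand that only rises. Exact EFL then follows from the minimality of the
allocated bundles, without a separate repair procedure.

The same lemmas give the two pseudopolynomial results of Akrami, Ashuri, and
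Mehlhorn for integer valuations: the guarantee above with exact MXS, and EFL with
the residual maximin share for a fixed number of agents.
\end{abstract}

\section{Introduction}\label{sec:intro}

A set $M$ of $m\ge1$ indivisible goods is to be divided among the agents
$N=\{1,\ldots,n\}$. Agent $i$ evaluates bundles by a nonnegative additive
function $v_i$. An allocation $\langle A_1,\ldots,A_n\rangle$ consists of disjoint
bundles, and it is \emph{complete} if they cover $M$. An agent may judge her
bundle against the bundles of the others, or against a benchmark that depends only
on her own valuation. We want allocations that pass both kinds of test.

\paragraph{Envy-based fairness.}
An allocation is \emph{EFL}~\cite{BBKN18} if, for every agent $i$, each bundle
$A_j$ with at least two goods contains a good $g$ such that neither $g$ nor
$A_j-g$ is worth more to $i$ than $A_i$. This strengthens envy-freeness up to one
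good (EF1) and relaxes envy-freeness up to any good (EFX).

\paragraph{Share-based fairness.}
The \emph{AnyPrice share} $\tau_i$ is the value that agent $i$ can always buy with
a $1/n$ fraction of the total price, however the goods are priced~\cite{BEF21}.
The \emph{minimum EFX share} $\xi_i$ is the least value she can have in a complete
allocation that is EFX from her point of view~\cite{CGRSV23}. The \emph{residual
maximin share} (RMMS) $\rho_i$ is a variant of the maximin share $\mu_i$ that
survives the removal of bundles she finds insufficient~\cite{F25,AFMMR26}.
Section~\ref{sec:prelim} gives the formal definitions.

\paragraph{Simultaneous guarantees.}
Ashuri and Gkatzelis~\cite{AG25} proved that MXS and EFL are compatible. Akrami
and Rathi~\cite{AR25} combined EF1 with two thirds of the maximin share, and
Feige~\cite{F25} combined EFL with RMMS. Akrami, Ashuri, and
Mehlhorn~\cite{AAM26} then obtained a polynomial-time algorithm for EFL with
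approximate APS and MXS. Theirs is the only earlier proof of this result that we
know of, and our purpose is to give a simpler one.

\subsection{Main results}

Put $\beta_n=\frac{2n}{3n-1}$, and let $\ell$ denote the binary length of the
input. When the valuations are integral, put $U=\max_iv_i(M)$. The four theorems
below are due to~\cite{AAM26}; our contribution is their proof.
Theorem~\ref{thm:poly} is the main one.

\begin{theorem}[A residual APS floor]\label{thm:floor}
For a nonnegative rational additive valuation with shares $\tau,\rho,\mu$, the
number $\that$ in~\eqref{eq:floor} satisfies
$\beta_n\tau\le\that\le\rho\le\mu$ and is computable with $O(m^2)$ arithmetic
operations. If $k<n$ disjoint bundles, each worth less than $\that$, are removed,
then the greedy rule $\LGLB$ of Section~\ref{sec:certificate} splits the other
goods into $n-k$ bundles, each worth at least $\that$.
\end{theorem}

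\begin{theorem}[Approximate MXS in polynomial time]\label{thm:poly}
Given nonnegative rational additive valuations and a rational
$\varepsilon\in(0,1)$, one can compute in time $\poly(n,m,\ell,1/\varepsilon)$ a
complete EFL allocation and, for each agent $i$, an MXS upper witness of some
value $b_i\ge\xi_i$, such that
\[
 v_i(A_i)\ge\beta_n\tau_i
 \qquad\text{and}\qquad
 v_i(A_i)\ge(1-\varepsilon)b_i\ge(1-\varepsilon)\xi_i .
\]
\end{theorem}

\begin{theorem}[Exact MXS in pseudopolynomial time]\label{thm:exact}
Given nonnegative integer additive valuations, one can compute in time
$(U+1)\poly(n,m,\ell)$ a complete EFL allocation and, for each agent $i$, an MXS
upper witness of some value $b_i$, such that
$v_i(A_i)\ge b_i\ge\max\{\xi_i,\beta_n\tau_i\}$.
\end{theorem}

\begin{theorem}[Exact RMMS for few agents]\label{thm:rmms}
Given nonnegative integer additive valuations, one can compute in time
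$\poly(n,m,U,\ell)(U+1)^{n-1}$ a complete EFL allocation with
$v_i(A_i)\ge\rho_i$ for all $i$.
\end{theorem}

The NP-hardness theorem of~\cite{AAM26} is independent of these results, and we
do not revisit it.

\subsection{Technical overview}

We keep the outline of~\cite{AAM26}. Each agent has a threshold, and an
\emph{epoch} tries to meet all thresholds by the lone-divider method, with a
greedy divider. A failed division certifies that the divider's threshold was
needlessly high, so it is lowered and a new epoch starts. We simplify both the
certificate and the epoch; see Table~\ref{tab:comparison}.

\paragraph{A closed formula for the floor.}
Remove an agent's $h$ best goods and her $2r$ goods of ranks $n-r+1,\ldots,n+r$,
and divide the remaining value by $n-h-r$. The floor $\that$ is $\beta_n$ times
the least such quotient. An explicit price vector shows that every quotient is at
least APS. Conversely, after a failed division we round some goods up in value and
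add up the bundles, which exhibits one small quotient. The two numerical tests
of~\cite{AAM26} involve such remaining values for parameters that depend on the
threshold being tested. Minimizing over all $h$ and $r$ removes this dependence.

\paragraph{One rising demand per agent.}
In~\cite{AAM26}, bundles are first trimmed for the unassigned agents and then
repaired for the assigned ones. We trim once, for everybody. An unassigned agent
demands her threshold, and an assigned agent demands the next of $O(m^2)$ fixed
levels above her current value. Since demands only rise, a subset that nobody
wants stays unwanted, and the number of rounds is bounded by the number of levels.
EFL need not be tracked from round to round: it is read off when the rounds end.

\begin{table}[t]
\centering\small
\begin{tabularx}{\linewidth}{@{}l>{\raggedright\arraybackslash}X>{\raggedright\arraybackslash}X@{}}
\toprule
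Step & Proof in~\cite{AAM26} & This paper\\
\midrule
Computing the floor & Two tests and an event sweep & A closed formula\\[3pt]
Comparing it with APS & Minimax theorem and an extremal argument on fractional
families & One price vector\\[3pt]
Residual splitting & Three cases, each with its own count & One count\\[3pt]
Obtaining EFL & Trimming, a two-branch repair, and a stage of singleton swaps &
One trimming rule\\[3pt]
Adding the leftover goods & Envy-cycle elimination & The same\\
\bottomrule
\end{tabularx}
\caption{The steps in the two proofs of Theorem~\ref{thm:poly}.}
\label{tab:comparison}
\end{table}

\paragraph{Organization.}
Section~\ref{sec:certificate} treats a single valuation and proves
Theorem~\ref{thm:floor}. Section~\ref{sec:engine} analyzes an epoch.
Section~\ref{sec:algorithms} deduces Theorems~\ref{thm:poly} and~\ref{thm:exact},
and Section~\ref{sec:rmms} deduces Theorem~\ref{thm:rmms}. The only outside result
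we use is Hall's theorem in its standard algorithmic form.

\subsection{Further related work}

\emph{Share bounds.}
Removing the best good, or the goods of ranks $n$ and $n+1$, is a standard
reduction for the maximin share~\cite{GMT19}; the nested share of Babaioff and
Feige~\cite{BF22} is a related construction. Babaioff, Ezra, and
Feige~\cite{BEF21} obtained the factor $\beta_n$ for APS without an envy
guarantee, and their analysis also prices goods by blocks of ranks. The statement
of the joint certificate (Theorem~\ref{thm:certificate}), the proof of its MXS
part, and the division into high, medium, and small goods come from~\cite{AAM26}.

\emph{The lone divider and minimal bundles.}
The matching step is the envy-free matching of Aigner-Horev and
Segal-Halevi~\cite{AS22}. Exchanging a bundle for a minimal envied set is due to
Chaudhury et al.~\cite{CKMS21}, and Akrami and Rathi~\cite{AR25} combined the two
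techniques. Leftover goods are placed by the method of Lipton et
al.~\cite{LMMS04}, as in~\cite{BBKN18,F25}.

\emph{Utility levels.}
The idea that polynomially many levels separate the EF1 and EFX requirements of
every bundle is used in~\cite{AAM26} to count repairs, with $O(m^4)$ levels. We
use the $O(m^2)$ consecutive sums and the sliding-window argument of Hu, Mei, and
Zhang~\cite[Lemma~4.2]{HMZ26}, who study EF1 under budget constraints. In both
papers the levels occur only in the analysis. Hosseini, Pathak, and
Sanpui~\cite{HPS26} let levels define what counts as an improvement, as we do, in
an algorithm for envy-freeness up to a random good among four agents.

\section{Preliminaries}\label{sec:prelim}

Partitions may have empty parts. We abbreviate $B\cup\{g\}$ and $B\setminus\{g\}$
to $B+g$ and $B-g$. The following notions refer to one valuation $v$; a subscript
$i$ indicates $v=v_i$. We rank the goods by value, with ties broken in any way,
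and write $w_1\ge\cdots\ge w_m$ for their values. For $j>m$, put $w_j=0$.

\paragraph{The EFL score.}
Let $\sefl(B)=\min_{g\in B}\max\{v(g),v(B-g)\}$ if $|B|\ge2$, and let
$\sefl(B)=0$ otherwise. Thus EFL means that $\sefl_i(A_j)\le v_i(A_i)$ for all
$i,j\in N$.

\paragraph{Shares.}
An \emph{MXS upper witness of value $b$} is an $n$-partition of $M$ with a
designated part worth $b$, such that $v(B-g)\le b$ for every part $B$ and every
$g\in B$. The minimum EFX share $\xi$ is the least value of a witness.

The maximin share $\mu$ is the largest $t$ such that $M$ splits into $n$ bundles
worth at least $t$ each. The residual maximin share $\rho$ is the largest $t$ such
that, after the removal of any $k$ disjoint bundles worth less than $t$ each,
where $0\le k<n$, the other goods split into $n-k$ bundles worth at least $t$
each. The case $k=0$ shows that $\rho\le\mu$.

Writing $p(B)$ for the total price of $B$, the AnyPrice share is
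\[
 \tau=\min_{p\ge0,\ p(M)=1}\ \max\{v(B):B\subseteq M,\ p(B)\le1/n\}.
\]
The cheapest part of an $n$-partition is always affordable, so $\mu\le\tau$. By
scaling, for any nonnegative prices $p$,
\begin{equation}\label{eq:aps}
 \text{some bundle worth at least $\tau$ costs at most $p(M)/n$.}
\end{equation}
(If $p(M)=0$, take the bundle $M$.)

\section{A joint certificate from a closed formula}\label{sec:certificate}

Fix a valuation $v$. For integers $h,r\ge0$ with $h+r<n$, let
\[
 W(h,r)=\sum_{j=h+1}^{n-r}w_j+\sum_{j>n+r}w_j .
\]
Minimizing over all such $h$ and $r$, define the \emph{floor}
\begin{equation}\label{eq:floor}
 \that=\beta_n\cdot\min_{h,r}\frac{W(h,r)}{n-h-r}.
\end{equation}

\subsection{One price vector}

\begin{lemma}[The floor dominates $\beta_n$-APS]\label{lem:prices}
We have $\that\ge\beta_n\tau$.
\end{lemma}

\begin{proof}
Fix $h$ and $r$, and put $a=n-h-r$. We show that $W(h,r)\ge a\tau$. If
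$w_{n-r}\ge\tau$, the $a$ terms of the first sum in $W(h,r)$ suffice. Otherwise
put $\delta=\max\{0,2w_{n-r}-\tau\}$ and $\theta=\tau-\delta>0$. Then
$w_{n-r}-\delta\le\theta/2$, with equality if $\delta>0$. Give rank $j$ the price
\[
 p_j=\begin{cases}
 \theta,& j\le h,\\
 w_j-\delta,& h<j\le n-r,\\
 \theta/2,& n-r<j\le n+r,\\
 w_j,& j>n+r.
 \end{cases}
\]
We have $p_j\ge w_j-\delta$ for all $j>h$. If $\delta>0$, we also have
$p_j\ge\theta/2$ for all $j\le n+r$. The prices are therefore nonnegative, whether
or not $\delta=0$.

Every bundle $B$ with $v(B)\ge\tau$ costs at least $\theta$. This is clear if $B$
contains one of the first $h$ goods, or if $\delta>0$ and $B$ contains two of the
first $n+r$ goods. In every other case the price of $B$ falls short of its value
by at most $\delta$, so $p(B)\ge\tau-\delta=\theta$. Now~\eqref{eq:aps} gives
\[
 n\theta\le\sum_{j\ge1}p_j=(h+r)\theta+W(h,r)-a\delta,
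\]
that is, $W(h,r)\ge a(\theta+\delta)=a\tau$.
\end{proof}

\subsection{One count for residual greedy partitions}

The \emph{largest-good-to-least-bundle} rule $\LGLB(v,F,q)$ partitions a set $F$
into $q$ bundles. It goes through the goods from most to least valuable and puts
each into a bundle of least current value.

\begin{theorem}[Joint certificate]\label{thm:certificate}
Let $D_1,\ldots,D_k$ be disjoint bundles, where $0\le k<n$, and let
$(C_1,\ldots,C_{n-k})$ be the $\LGLB$ partition of the other goods. Put
\[
 L=\min_jv(C_j),\qquad b=\max\{L,v(D_1),\ldots,v(D_k)\}.
\]
Then $(D_1,\ldots,D_k,C_1,\ldots,C_{n-k})$, with any part worth $b$ designated, is
an MXS upper witness of value $b$. Moreover, $b\ge\that$.
\end{theorem}

\begin{proof}
The least current value never exceeds $L$ during the greedy rule. Hence
\begin{equation}\label{eq:greedy}
 \text{a good is added to $C_j$ only while $C_j$ is worth at most $b$.}
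\end{equation}
The last good added to $C_j$ is a least valuable one, so $v(C_j-g)\le b$ for all
$g\in C_j$. Each $D_j$ is worth at most $b$, and some part is worth exactly $b$.
This proves the first assertion.

Call a good \emph{high} if its value exceeds $b$, \emph{medium} if its value lies
in $(b/2,b]$, and \emph{small} otherwise. By~\eqref{eq:greedy} and the order of
insertion, each $C_j$ is a single high good, or a \emph{pair} of medium goods, or
\emph{ordinary}, meaning that it has no high good and at most one medium good. An
ordinary bundle has at most one good or ends with a small good, so it is worth at
most $3b/2$. A greedy bundle of value $L$ is ordinary. Each $D_j$ has no high good
and at most one medium good.

Let $h$ be the number of high goods, $s$ the number of pairs, and $e$ the number
of bundles $D_j$ without a medium good. Put $r=\max\{0,s-e\}$ and $a=n-h-r$. Since
$r\le s$ and there is an ordinary bundle, $a\ge1$.

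\emph{Round up} to $b$ the value of every medium good that lies in a pair or in
some $D_j$. Now the $s$ pairs are worth $2b$ each. The $e$ bundles $D_j$ without a
medium good, and one ordinary bundle, are worth at most $b$ each. Every other part
without a high good is worth at most $3b/2$. The goods that are not high thus have
total rounded value at most
\begin{equation}\label{eq:count}
 \frac{3b}2(n-h)+\frac b2(s-e-1)\le\frac b2\bigl(3(n-h)+r-1\bigr).
\end{equation}

Rank the goods by their original values, breaking ties in favor of unrounded
goods. We claim that the $2r$ goods of ranks $n-r+1,\ldots,n+r$ were all rounded.
Assume $r>0$, so that there is a pair. When a pair received its second good, no
small good had been placed, and every ordinary bundle was worth at least the first
good of that pair. So every ordinary bundle has a medium good, which is worth at
least as much as every paired good. Consequently there are exactly $n+s-e=n+r$
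high or medium goods. Each unrounded one among them precedes all $2s\ge2r$ paired
goods, and so has rank at most $n-r$. The claim follows.

Omitting these $2r$ goods from~\eqref{eq:count} leaves exactly the goods counted
by $W(h,r)$. Therefore
\[
 W(h,r)\le\frac b2\bigl(3(n-h)+r-1\bigr)-2rb=\frac{3a-1}{2}\,b .
\]
As $a\le n$, we conclude that $\that\le\beta_n\frac{3a-1}{2a}\,b\le b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:floor}]
If every $D_j$ is worth less than $\that$, then $b\ge\that$ forces $L\ge\that$.
This is the splitting property, and it implies $\that\le\rho\le\mu$.
Lemma~\ref{lem:prices} gives the lower bound on $\that$. If $m<n$, then
$W(n-1,0)=0$ and $\that=0$. Otherwise there are $O(m^2)$ quotients
in~\eqref{eq:floor}, and each takes $O(1)$ operations once the values are sorted
and their prefix sums are known.
\end{proof}

\section{Allocation with rising demands}\label{sec:engine}

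Given thresholds $t_1,\ldots,t_n\ge0$, an epoch either finds a complete EFL
allocation that meets them or reports a failed division. We need two elementary
lemmas.

\subsection{Levels and matchings}

The \emph{levels} of a valuation are the $O(m^2)$ sums $w_j+w_{j+1}+\cdots+w_{j'}$
with $1\le j\le j'\le m$. For $u\ge0$, let $\nxt(u)$ be the least level greater
than $u$, or $\infty$ if there is none. Every level below $\nxt(u)$ is then at
most $u$. The next proof uses the sliding window of~\cite{HMZ26}.

\begin{lemma}[Levels detect EFL]\label{lem:levels}
If every proper subset of $T$ is worth less than $\nxt(u)$, then $\sefl(T)\le u$.
\end{lemma}

\begin{proof}
We may assume $|T|=k+1\ge2$. Let $x$ and $y$ be the smallest and largest ranks in
$T$. Since $w_x$ is a level and is the value of a proper subset, $w_x\le u$. It
remains to show that $v(T)-w_x\le u$.

Consider the levels $c_j=w_j+\cdots+w_{j+k-1}$ for $x\le j\le y-k+1$. The number
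$v(T)-w_x$ is the value of $k$ goods with ranks between $x$ and $y$, so
$c_x\ge v(T)-w_x\ge c_{y-k+1}$. Successive terms differ by
$w_j-w_{j+k}\le w_x-w_y$. Hence the last $c_j$ that is at least $v(T)-w_x$ is at
most $v(T)-w_y$, which is the value of a proper subset. Thus
$v(T)-w_x\le c_j\le u$.
\end{proof}

\begin{lemma}[Envy-free matching~\cite{AS22}]\label{lem:matching}
Consider a bipartite graph on $q\ge1$ agents and $q$ bundles in which every bundle
has a neighbor. One can find in polynomial time a nonempty matching such that no
unmatched agent is adjacent to a matched bundle.
\end{lemma}

\begin{proof}
While the remaining agents cannot all be matched to remaining bundles, use Hall's
theorem to find a set $X$ of them with fewer than $|X|$ remaining neighbors, and
discard $X$ and those neighbors. Fewer bundles than agents are discarded, so some
bundle always remains. A remaining bundle has no discarded neighbor, so some agent
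remains too. When the process stops, match all remaining agents to remaining
bundles.
\end{proof}

\subsection{The epoch}

An epoch maintains the set $P$ of unassigned agents, the pool $F$ of free goods,
and a \emph{demand} $\lambda_i$ for every agent. Each agent $i\notin P$ holds a
bundle $A_i$. Agent $i$ \emph{wants} a set $S$ if $v_i(S)\ge\lambda_i$, and $S$ is
\emph{wanted} if some agent of $N$ wants it. When $i$ \emph{takes} a set
$S\subseteq F$ that she wants, $S$ leaves the pool and becomes $A_i$, and her
previous bundle, if any, returns to the pool. She is removed from $P$, and her
demand becomes
\[
 \lambda_i=\nxt_i(v_i(S)).
\]

\begin{algorithm}[ht]
\caption{$\Epoch(t_1,\ldots,t_n)$}\label{alg:epoch}
\begin{algorithmic}[1]
\State $P\gets N$; \ $F\gets M$; \ $\lambda_i\gets t_i$ for all $i\in N$
\While{$P\ne\varnothing$ or $F$ is wanted}
  \If{$P=\varnothing$}
    \State $\mathbf C\gets(F)$
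  \Else
    \State Pick a divider $d\in P$ and set $\mathbf C\gets\LGLB(v_d,F,|P|)$
    \If{some part of $\mathbf C$ is not wanted by $d$}
      \State \Return ``$d$ fails'', with the held bundles and $\mathbf C$
    \EndIf
  \EndIf
  \State Trim each part of $\mathbf C$ to a minimal wanted subset, called a
         \emph{candidate}
  \If{some candidate is wanted by no agent of $P$}
    \State An agent who wants this candidate takes it
  \Else
    \State Apply Lemma~\ref{lem:matching}, joining each agent of $P$ to the
           candidates she wants
    \State Every matched agent takes her candidate
  \EndIf
\EndWhile
\For{each $g\in F$}
  \State Rotate bundles along envy cycles until some agent $j$ is unenvied; add
         $g$ to $A_j$
\EndFor
\State \Return $\langle A_1,\ldots,A_n\rangle$
\end{algorithmic}
\end{algorithm}

In the last loop, $i$ \emph{envies} $j$ if $v_i(A_j)>v_i(A_i)$. If every agent is
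envied, there is an envy cycle. A rotation gives each agent on the cycle the
bundle of the next agent, whom she envies.

\begin{proposition}[Outcome of an epoch]\label{prop:epoch}
Algorithm~\ref{alg:epoch} runs in polynomial time. Either it returns a complete
EFL allocation with $v_i(A_i)\ge t_i$ for all $i$, or some agent $d$ fails. In the
latter case, all $n-|P|$ held bundles and some part of $\mathbf C$ are worth less
than $t_d$ to $d$.
\end{proposition}

\begin{proof}
In every completed round of the while-loop somebody takes a set, and her demand
rises strictly, to a level or to $\infty$. So there are $O(nm^2)$ rounds. Each
takes polynomial time: since supersets of wanted sets are wanted, trimming only
requires deleting single goods for as long as the set stays wanted.

Between rounds,
\begin{enumerate}[label=(\roman*)]
\item no agent wants a proper subset of a held bundle, and
\item no agent of $P$ wants a held bundle.
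\end{enumerate}
Indeed, a newly taken bundle satisfies (i) by minimality, and (ii) by the branch
condition or by Lemma~\ref{lem:matching}. Both properties persist, because demands
only rise and $P$ only shrinks. An agent $d\in P$ still has demand $t_d$, so (ii)
proves the statement about failure.

Suppose the while-loop ends without failure. Then every agent holds a bundle with
$v_i(A_i)\ge t_i$ and has demand $\nxt_i(v_i(A_i))$. By (i) and
Lemma~\ref{lem:levels}, the allocation is EFL. Nobody wants $F$, and the value of
a single good is a level, so
\begin{equation}\label{eq:free}
 v_i(g)\le v_i(A_i)\qquad(i\in N,\ g\in F).
\end{equation}

No agent's value decreases in the last loop, so~\eqref{eq:free} remains true. A
rotation only permutes the bundles and hence preserves EFL. It also reduces the
number of envious pairs, so there are at most $n^2$ rotations per good. When $g$
is added to an unenvied bundle $A_j$, every agent $i$ has
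$\sefl_i(A_j+g)\le\max\{v_i(g),v_i(A_j)\}\le v_i(A_i)$. Thus the final allocation
is complete and EFL.
\end{proof}

\section{The two APS--MXS guarantees}\label{sec:algorithms}

Both results come from one procedure, which we call the \emph{descent}. Each agent
$i$ stores an MXS upper witness, whose value is denoted by $b_i$. At first this is
$\LGLB(v_i,M,n)$, a witness by Theorem~\ref{thm:certificate} with $k=0$; its value
is at most $\mu_i$. She also has a starting threshold $t_i\ge\mu_i$ and a step
size $\Delta_i\ge0$, both specified below.

\begin{quote}
Run $\Epoch(t_1,\ldots,t_n)$ repeatedly until it returns an allocation. Whenever
an agent $d$ fails, store the held bundles together with $\mathbf C$ as her new
witness, and lower $t_d$ by $\Delta_d$.
\end{quote}

By Theorem~\ref{thm:certificate} and Proposition~\ref{prop:epoch}, the partition
stored at a failure is indeed a witness, and before $t_d$ is lowered,
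\begin{equation}\label{eq:failure}
 \that_d\le b_d<t_d .
\end{equation}
Hence, at the start of every epoch,
\begin{equation}\label{eq:witness}
 b_i\le t_i\quad\text{if $i$ has never failed},\qquad
 b_i<t_i+\Delta_i\quad\text{otherwise}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Let $K=\lceil1/\varepsilon\rceil$. Start at $t_i=2\that_i$, which is at least
$\tau_i\ge\mu_i$ by Lemma~\ref{lem:prices}, and use $\Delta_i=\that_i/K$. After
$K$ failures of agent $i$, her threshold is $\that_i$, and by~\eqref{eq:failure}
she cannot fail there. So the descent ends within $nK+1$ epochs. It returns a
complete EFL allocation with
\[
 v_i(A_i)\ge t_i\ge\that_i\ge\beta_n\tau_i .
\]
By~\eqref{eq:witness}, $b_i\le t_i+\varepsilon\that_i\le(1+\varepsilon)t_i$.
Therefore $v_i(A_i)\ge b_i/(1+\varepsilon)\ge(1-\varepsilon)b_i$.

The floors are computed by Theorem~\ref{thm:floor}. The epochs compare only bundle
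values, levels, and thresholds $(1+j/K)\that_i$ with $0\le j\le K$, all of
polynomial encoding length. The running time is thus
$\poly(n,m,\ell,1/\varepsilon)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Start at $t_i=\lfloor v_i(M)/n\rfloor\ge\mu_i$ and use $\Delta_i=1$. Nobody fails
at threshold zero, and the starting thresholds sum to at most $U$, so there are at
most $U+1$ epochs. By integrality, \eqref{eq:witness} gives $b_i\le t_i$. The
final allocation therefore satisfies $v_i(A_i)\ge b_i$. Finally,
$b_i\ge\max\{\xi_i,\beta_n\tau_i\}$ by Theorem~\ref{thm:certificate} and
Lemma~\ref{lem:prices}.
\end{proof}

\section{Exact RMMS by changing the divider}\label{sec:rmms}

The proof of Proposition~\ref{prop:epoch} uses no property of $\LGLB$ except that
it returns a partition of $F$ into $|P|$ parts. Any other such routine may replace
it, at the cost of its own running time.

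\begin{proof}[Proof of Theorem~\ref{thm:rmms}]
Let the divider use a partition of $F$ into $q=|P|$ parts that maximizes her least
value. The usual dynamic program finds one. After each good, it records the
attainable value vectors of the first $q-1$ parts, with one partition for each
vector. There are at most $(U+1)^{n-1}$ vectors, and each determines the value of
the last part.

Run the descent from $t_i=\lfloor v_i(M)/n\rfloor$ with $\Delta_i=1$, ignoring the
witnesses. The condition defining RMMS is the same for $t$ and for
$\lceil t\rceil$, so $\rho_i$ is an integer, and $\rho_i\le\mu_i$ is at most the
starting threshold. No agent $d$ can fail at $t_d=\rho_d$: all held bundles would
be worth less than $\rho_d$ to her, so by the definition of RMMS she would want
every part of her partition. Hence $t_i\ge\rho_i$ throughout. There are at most
$U+1$ epochs, each with $O(nm^2)$ divisions, and the last epoch returns the
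required allocation.
\end{proof}

\section{Conclusion}

For additive valuations, the algorithmic theorems of Akrami, Ashuri, and Mehlhorn
follow from a price vector, a count of greedy bundles, and a lone-divider process
with rising demands. In our proof, $\varepsilon$ enters only through the step size
of the descent. We do not resolve their question of whether exact MXS can be
combined with EFL and $\beta_n$-APS in polynomial time.

\end{document}
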